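# A Linear-time Perfect Sampler for the Q-Ising, with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamamoto, Kijima and Matsui proved that the posterior of the Q-Ising on a square lattice with $n$ vertices can be sampled perfectly in expected time $O(n\log n)$ in two cases: for any vertex-independent noise if the interaction $\beta$ is small, and for a Gaussian noise if its parameter $\alpha$ is large compared with $\beta$. We give a short, self-contained proof of both theorems. We show that, in either case, an update of the Gibbs sampler can ignore all four neighbors with probability at least $7/9$. Tracing updates backward then yields a perfect sample after at most $9n$ updates on average. The proof uses no monotonicity, no path coupling and no mixing time. It also weakens both conditions and reduces the expected running time to $O(n)$.

## 1 Introduction

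A Markov chain run for a prescribed number of steps usually gives only an approximate sample from its stationary distribution. A *perfect sampler* stops by itself and returns an exact sample. The best-known method is the *coupling from the past* of Propp and Wilson [11], which composes random updates, going further and further back in time, until the result no longer depends on the initial state.

This paper concerns perfect sampling in Bayesian image restoration, where the Gibbs sampler was introduced by Geman and Geman [3]. The *Q-Ising* is a prior distribution on images with $Q$ gray levels, studied in this setting by Inoue and Carlucci [7]. For a continuous gray scale, Gibbs [4] bounded the convergence time of the Gibbs sampler, and Huber [6] gave a perfect sampler.

In [12, 13], Yamamoto, Kijima and Matsui treated the discrete model, which is defined in Section 2.1. Theorems 1.1 and 1.2 of [12] give a perfect sampler with expected running time $O(n\log n)$ for any vertex-independent noise if

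$$\beta\le\frac{\ln(8Q)-\ln(8Q-1)}{2Q},\tag{1}$$

and for a Gaussian noise if

$$\alpha\ge 8Q^2\beta+3\ln(Q/2).\tag{2}$$

Their argument proves that the Gibbs sampler is monotone and invokes the theorem on monotone coupling from the past. It then bounds the mixing time by the path coupling lemma, using three propositions on cumulative distribution functions whose proofs are omitted in [12]. Finally, the mixing time has to be converted into a coalescence time.

We replace these steps by one observation: under either condition, the conditional distributions at a vertex have common mass at least $7/9$. An update therefore needs to read at most $4\cdot\frac29<1$ neighbors on average. The observation follows from a one-line estimate for a general noise and from a telescoping sum for a Gaussian noise.

**Remark 1.** *The way we turn common mass into a sampler is known. The update function is the multigamma coupler of Murdoch and Green [10], and common mass greater than $3/4$ is the high-noise condition of Häggström and Steif [5] for the square lattice. Our algorithm and Lemma 4.1 are a finite, discrete-time form of the backward sketch procedure and drift estimate of Galves, Löcherbach and Orlandi [2]. Anand and Jerrum [1] also obtain linear time from common mass. They prove correctness by inserting an exact sample at a finite depth, as we do in Lemma 3.1. The form given here needs neither a continuous-time process nor a branching recursion, and we prove it in full. What we add is that both theorems of [12] lie in the high-noise regime (Lemmas 4.2 and 4.3), even though $\beta$ may be arbitrarily large in the second.*

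*Among more general samplers, that of Liu, Wang and Yin [8, Theorem 1.2] already gives linear time under the condition of Theorem 1.1 below, by a longer argument. It requires a weak interaction, so it does not cover Theorem 1.2. The sampler of [9] applies much more widely, but it is far more involved and its hypothesis of coupling independence would have to be verified.*

Our main theorems are the following. No result from the literature is used in their proofs.

**Theorem 1.1** (vertex-independent noise). *Let $Q$ be a positive integer and $D$ any vertex-independent noise. If $\beta>0$ satisfies*

$$16(Q-1)^2\beta\le 1,$$

*then the posterior of the Q-Ising has a perfect sampler with expected running time $O(Qn)$.*

**Theorem 1.2** (Gaussian noise). *Let $Q$ be a positive integer. If $\alpha,\beta>0$ satisfy*

$$\alpha\ge 32(Q-1)\beta,$$

*then the posterior of the Q-Ising with a Gaussian noise has a perfect sampler with expected running time $O(Qn)$.*

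The implied constants are absolute. The factor $Q$ is the cost of one Gibbs update, which is treated as a constant in [12].

**Remark 2.** *These theorems contain those of [12]. Since $\ln(1+z)\le z$, condition (1) gives $1/\beta\ge 2Q(8Q-1)\ge16(Q-1)^2$. For $Q\ge2$, condition (2) gives $\alpha\ge8Q^2\beta\ge32(Q-1)\beta$, because $(Q-2)^2\ge0$. For $Q=1$, the condition of Theorem 1.2 always holds.*

## 2 The probability model and the Markov chain

### 2.1 The probability model

Let $G=(V,E)$ be a two-dimensional square lattice with $n$ vertices, and let $N(v)$ be the set of neighbors of $v$. We use only that $|N(v)|\le4$. Put $[Q]=\{1,\dots,Q\}$ and $\Xi=[Q]^V$. As in [12], fix an observed image $y\in\Xi$. The posterior is the distribution on $\Xi$ given by

$$\pi(x)\ \propto\ \prod_{v\in V}D(x(v),y(v))\cdot\exp\Big(-\beta\sum_{\{v,w\}\in E}(x(v)-x(w))^2\Big).$$

Here $D(j,i)\ge0$ is the likelihood of observing level $i$ when the true level is $j$. For $\pi$ to be defined, each $v$ must have some $j$ with $D(j,y(v))>0$. A Gaussian noise of variance $\sigma^2$ is the case $D(j,i)=e^{-\alpha(j-i)^2}$, where $\alpha=1/(2\sigma^2)$ and a constant factor has been dropped.

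We charge unit cost for real arithmetic, for evaluating $\exp$ or $D$, and for drawing a uniform number from $[0,1)$. The sampler of [12] uses the same operations.

### 2.2 The Markov chain

A *Gibbs update* of $x\in\Xi$ at $v$ replaces $x(v)$ by a value $j\in[Q]$ drawn with probability

$$p_v^x(j)\ \propto\ D(j,y(v))\exp\Big(-\beta\sum_{w\in N(v)}(j-x(w))^2\Big).$$

This is the conditional distribution at $v$ under $\pi$, given the values elsewhere. Hence a Gibbs update at any fixed vertex preserves $\pi$.

We bound $p_v^x$ from below, uniformly in $x$. Fix $v$ and a *center* $c\in[1,Q]$, to be chosen in Section 4, and write $k=j-c$. Expanding $(j-x(w))^2=(k-(x(w)-c))^2$ and dropping the factors that do not involve $j$, we get

$$p_v^x(j)\ \propto\ r(j)\,e^{sk},\qquad\text{where}\quad r(j)=D(j,y(v))\,e^{-|N(v)|\beta k^2},\quad s=2\beta\sum_{w\in N(v)}(x(w)-c).$$

Only $s$ depends on $x$. It lies in $[-a,b]$, where

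$$a=8\beta(c-1),\qquad b=8\beta(Q-c),\qquad a+b=8\beta(Q-1).\tag{3}$$

Let $\ell(j)$ be the smaller and $u(j)$ the larger of $r(j)e^{-ak}$ and $r(j)e^{bk}$. Let $L$ and $U$ be their respective sums over $j\in[Q]$. Since $\ell(j)\le r(j)e^{sk}\le u(j)$, we have

$$p_v^x(j)\ \ge\ m_v(j)\stackrel{\text{def.}}{=}\ell(j)/U\qquad\text{for all }x\in\Xi.\tag{4}$$

We call $\gamma_v\stackrel{\text{def.}}{=}\sum_{j}m_v(j)=L/U$ the *common mass* at $v$.

## 3 The Perfect Sampler

### 3.1 The update function and the algorithm

For $v\in V$ and $\lambda\in[0,1)$, define $\phi_{v,\lambda}:\Xi\to\Xi$ as follows. Given $x$, cut $[0,1)$ from left to right into $2Q$ half-open intervals of lengths

$$m_v(1),\ \dots,\ m_v(Q),\quad p_v^x(1)-m_v(1),\ \dots,\ p_v^x(Q)-m_v(Q).$$

These lengths are nonnegative by (4). Label the intervals $1,\dots,Q,1,\dots,Q$. Then $\phi_{v,\lambda}(x)$ is $x$ with $x(v)$ replaced by the label of the interval containing $\lambda$.

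The two intervals labeled $j$ have total length $p_v^x(j)$, and the first $Q$ intervals do not depend on $x$. Therefore:

- **(P1)** If $\lambda$ is uniform, then $\phi_{v,\lambda}$ performs a Gibbs update at $v$.
- **(P2)** The new value at $v$ depends on $x$ only through its values on $N(v)$. If $\lambda<\gamma_v$, it does not depend on $x$ at all.

The sampler is shown in Fig. 1. The index $t$ counts steps into the past, and $A_t$ is the set of vertices whose values are still needed.

> **step 1 :** Set $A_0=V$.
>
> **step 2 :** For $t=1,2,\dots$, as long as $A_{t-1}\ne\emptyset$, do the following. Pick $v_t\in A_{t-1}$ by a deterministic rule, and draw a fresh uniform $\lambda_t\in[0,1)$. Set $\phi_t=\phi_{v_t,\lambda_t}$ and
> $$A_t=\begin{cases}A_{t-1}\setminus\{v_t\}&\text{if }\lambda_t<\gamma_{v_t},\\ (A_{t-1}\setminus\{v_t\})\cup N(v_t)&\text{otherwise.}\end{cases}$$
>
> **step 3 :** Let $T$ be the number of iterations in step 2. Return $\phi_1(\phi_2(\cdots\phi_T(y)\cdots))$.

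Figure 1: The perfect sampler

For the analysis, let $A_t=\emptyset$ and let $\phi_t$ be the identity for all $t>T$.

### 3.2 The distribution of the output

**Lemma 3.1.** *If $T<\infty$ with probability 1, then the output $X$ of the algorithm in Fig. 1 has distribution $\pi$.*

*Proof.* Let $\Phi_t=\phi_1\circ\cdots\circ\phi_t$. Let $Z$ have distribution $\pi$ and be independent of all the $\lambda_t$. We show by induction on $t$ that

- **(a)** $\Phi_t(x)$ depends on $x$ only through its values on $A_t$;
- **(b)** $\Phi_t(Z)$ has distribution $\pi$.

Both hold for $t=0$, where $\Phi_0$ is the identity. If $x$ and $x'$ agree on $A_t$, then $\phi_t(x)$ and $\phi_t(x')$ agree on $A_{t-1}$ by (P2). This gives (a).

For (b), condition on the run before iteration $t$. This fixes $\Phi_{t-1}$, whether $t\le T$, and if so $v_t$, while $Z$ still has distribution $\pi$. By (P1), $\phi_t$ is then a Gibbs update at a fixed vertex or the identity, so $\phi_t(Z)$ has the same conditional distribution as $Z$. Hence $\Phi_t(Z)=\Phi_{t-1}(\phi_t(Z))$ has the same distribution as $\Phi_{t-1}(Z)$.

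If $T\le t$, then $\Phi_t=\Phi_T$ is a constant map by (a), so $X=\Phi_t(Z)$. By (b), for every $x\in\Xi$,

$$|\Pr\{X=x\}-\pi(x)|\le\Pr\{T>t\}.$$

The right-hand side tends to $0$ as $t\to\infty$. □

## 4 Expected Running Time

**Lemma 4.1.** *If $\gamma_v\ge7/9$ for every $v\in V$, then $\mathrm E[T]\le9n$, and the algorithm in Fig. 1 is a perfect sampler for $\pi$ with expected running time $O(Qn)$.*

*Proof.* Each iteration removes one vertex from the set. With probability at most $2/9$, given the past, it also adds at most four. Since $-1+4\cdot\frac29=-\frac19$,

$$\mathrm E|A_t|\le \mathrm E|A_{t-1}|-\tfrac19\Pr\{T\ge t\}.$$

Summing over $t$ gives $\mathrm E[T]=\sum_{t\ge1}\Pr\{T\ge t\}\le9|A_0|=9n$. In particular, Lemma 3.1 applies.

Keep the set in a stack, with a membership flag for each vertex, and take $v_t$ from the top. Updating the set then costs $O(1)$. Computing $\gamma_{v_t}$ and applying $\phi_t$ in place each cost $O(Q)$. The total cost is $O(n+QT)$. □

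It remains to choose, for each vertex $v$, a center $c$ for which $U\le\frac97L$.

### 4.1 Vertex-independent noise

Here the center is the middle of the gray scale.

**Lemma 4.2.** *If $16(Q-1)^2\beta\le1$ and $c=(Q+1)/2$, then $\gamma_v\ge7/9$ for any $D$.*

*Proof.* We have $u(j)=e^{(a+b)|k|}\ell(j)$ and $|k|\le(Q-1)/2$. By (3), $(a+b)|k|\le4\beta(Q-1)^2\le1/4$. Hence $U\le e^{1/4}L\le\frac97L$, since $e^{1/4}<1.285<\frac97$. □

Theorem 1.1 follows from Lemmas 4.1 and 4.2.

### 4.2 Gaussian noise

Here the center is the observed value.

**Lemma 4.3.** *If the noise is Gaussian, $\alpha\ge32(Q-1)\beta$ and $c=y(v)$, then $\gamma_v\ge4/5>7/9$.*

*Proof.* Now $k=j-c$ is an integer, $r(j)\le e^{-\alpha k^2}$, and $L\ge\ell(c)=1$. Extending the sum to all integers and pairing $k$ with $-k$, we get

$$U-L\ \le\ \sum_{k\in\mathbb Z}e^{-\alpha k^2}\,\big|e^{bk}-e^{-ak}\big|\ =\ 2\sum_{k\ge1}e^{-\alpha k^2}\big(\sinh(ak)+\sinh(bk)\big).$$

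By (3), $a,b\ge0$ and $a+b\le\alpha/4$. Since $\sinh$ is convex on $[0,\infty)$ and vanishes at $0$, for $k\ge1$ we have

$$\sinh(ak)+\sinh(bk)\le\Big(\frac a\alpha+\frac b\alpha\Big)\sinh(\alpha k)\le\frac14\sinh(\alpha k).$$

The resulting sum telescopes:

$$U-L\ \le\ \frac14\sum_{k\ge1}\Big(e^{-\alpha(k-1)k}-e^{-\alpha k(k+1)}\Big)\ =\ \frac14\ \le\ \frac L4.$$

Hence $\gamma_v=L/U\ge4/5$. □

Theorem 1.2 follows from Lemmas 4.1 and 4.3.

**Remark 3.** *The $O(n\log n)$ mixing time shown in [12] was not needed, but it follows as well. Draw each $v_t$ uniformly from $V$, never stop, and put $A_t=A_{t-1}$ when $v_t\notin A_{t-1}$. Statements (a) and (b) still hold, and now $\mathrm E|A_t|\le(1-\frac1{9n})\,\mathrm E|A_{t-1}|$. The maps $\phi_t$ are independent and identically distributed, so $\Phi_t(x)$ is distributed as the Gibbs sampler after $t$ steps from $x$. Its total variation distance from $\pi$ is at most $\Pr\{A_t\neq\emptyset\}\le ne^{-t/(9n)}$.*
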